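# HOW FAR TO TRUST THE ESTIMATES: SHARP LOSS BOUNDS FOR DRAFT-TREE ORCHESTRATION UNDER BOUNDED EDGE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-based speculative decoding spends a fixed verification budget according to estimated acceptance probabilities. Consider one round on a fixed candidate tree of depth at most $D$, with $n$ free nodes, outgoing probabilities that sum to at most one, and error at most $\varepsilon$ on each edge. The analysis of RECAP bounds the loss of best-first expansion in this model by $\varepsilon(2n+D(D-1)/2)$. Under the same assumptions, we replace $D(D-1)/2$ by an explicit quantity that is never larger and is at most $(6-4\sqrt2)D^2$. The constant $6-4\sqrt2\approx0.343$ is optimal for this rule. We then introduce *balanced orchestration*, which uses knowledge of $\varepsilon$ and $D$ and loses at most $\varepsilon e^{4\varepsilon D}(\Psi+4D)$. Here $\Psi=(\sqrt2D-\sqrt{D^2-2n})^2$ if $n\le D^2/4$, and $\Psi=2n$ otherwise. A lower bound for all orchestrators, including randomized ones, shows that the minimax loss is $(1+o(1))\varepsilon\Psi$ whenever $D\to\infty$, $n/D\to\infty$ and $\varepsilon(n+D^2)=o(D)$. The worst case ranges over candidate trees and mandatory retrieval subtrees. In this regime, depth has no leading-order cost once $n\ge D^2/4$.

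## 1 INTRODUCTION

Speculative decoding shortens generation by letting a target model check several drafted tokens in one pass (Leviathan et al., 2023). When the drafts form a tree, the best use of the budget is to verify the nodes with the largest acceptance probabilities (Chen et al., 2024; Wang et al., 2025). These probabilities are unknown, so a common approach ranks nodes by products of estimated edge probabilities. We call this the *plug-in* rule.

The RECAP paper (Anonymous, 2027) asks how much expected committed length the plug-in rule loses. Its main theorem bounds the loss by

$$\varepsilon\Big(2n+\frac{D(D-1)}2\Big). \tag{1}$$

However, (1) comes without a lower bound, which leaves two questions. Is it the true worst case of the plug-in rule? And can another rule do better with the same estimates?

We answer both by separating two kinds of mistake. A *wasted* branch is verified although it should not be, and its cost per node can grow with depth. A *missed* branch is omitted although it should be verified, and none of its nodes is worth more than its first. The proof of (1) treats the two alike. Distinguishing them gives the sharp bound for the plug-in rule, and balancing them gives a better rule. Our contributions are as follows.

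❶ ***Sharp Plug-in Bound.*** For every $\varepsilon$, and under the assumptions of (1), we lower the coefficient of $D^2$ from $1/2$ to $6-4\sqrt2$. For every $D$ and infinitely many $n$, our bound is attained to first order as $\varepsilon\to0$.

❷ ***New Orchestrator.*** We give a best-first rule that uses $\varepsilon$ and $D$ and costs $O(D)$ operations per scored node. Its loss is at most $\varepsilon e^{4\varepsilon D}(\max\{2n,D^2/2\}+4D)$. For small $\varepsilon D$ and large $D$, the sum in (1) thus becomes a maximum.

❸ ***Minimax Loss.*** When $1\ll D\ll n$ and (1) is $o(D)$, we determine the minimax loss including its leading constant. The new rule attains it, and randomization does not improve it.

## 2 RELATED WORK

**Loss Bounds for Draft Trees.** The closest results are Theorems 3.1 and 3.2 of Anonymous (2027), which are the strongest bounds we know in this model. We take from that paper the model, the interpolation between true and estimated probabilities, and the inequality in Lemma A.1. Wang et al. (2026, Proposition 2) and Lee & Eo (2026, Proposition 1) bound the plug-in loss by a sum of errors over the nodes where the two trees differ. With the path estimate of Beygelzimer et al. (2009), such bounds give $O(\varepsilon nD)$ under uniform edge error. Pan (2026) studies a different question, the growth of accepted length with the budget in terms of cross-entropy. By comparison, we seek the optimal worst-case loss at a given error level.

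**Decisions under Interval Uncertainty.** Minimax-regret selection with independent intervals is polynomially solvable (Averbakh, 2001), and optimizing the interval midpoints is a 2-approximation (Kasperski & Zieliński, 2006). Mastin et al. (2014) treat randomized decisions. Our node weights are instead coupled through shared edges and normalization. We use the standard device of pricing a cardinality constraint by a threshold. Our score follows the cost-balancing principle of Levi et al. (2007), who equate the costs of ordering too much and too little inventory.

## 3 THE PROPOSED BALANCED ORCHESTRATION

**Problem Formulation.** Let $n,D\ge1$ be integers and $\varepsilon>0$. Let $\mathcal C$ be a finite tree with root $r$ and depth at most $D$, and let $\mathcal T_R\ni r$ be a prefix-closed retrieval subtree. Nodes outside $\mathcal T_R$ are *free*. A tree is *feasible* if it is prefix-closed, contains $\mathcal T_R$ and has at most $n$ free nodes. We write $d(v)$ for depth, and $u\prec v$ when $u$ is a proper ancestor of $v$.

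For edge values $x_e\in[0,1]$, let $w_x(v)$ be their product along the path from $r$ to $v$. Call $x$ *admissible* if the values leaving each node sum to at most one. Throughout, the true probabilities $p$ and the estimates $q$ are admissible, and $|p_e-q_e|\le\varepsilon$ on every edge. The expected committed length and the loss of a feasible tree are

$$J(\mathcal T)=\sum_{v\in\mathcal T}w_p(v),\qquad \operatorname{Reg}(\mathcal T)=J(\mathcal T^\star)-J(\mathcal T),$$

where $\mathcal T^\star$ maximizes $J$ over feasible trees. A plug-in tree $\widehat{\mathcal T}$ is any feasible maximizer of $\sum_{v\in\mathcal T}w_q(v)$.

### 3.1 Balanced Scores

Let $U(v)$ and $L(v)$ be the products of $\min\{q_e+\varepsilon,1\}$ and of $(q_e-\varepsilon)_+$, respectively, along the path to $v$. Then $L(v)\le w_p(v)\le U(v)$. Put $z_v=D-d(v)+1$.

Suppose that one unit of budget has price $\sigma$. Stopping just before a free node $v$ can forgo $z_v(U(v)-\sigma)$. Each free ancestor $u$ may already have been overpaid by $(\sigma-L(u))_+$. The *balanced score* $\sigma(v)$ is the price at which these risks agree:

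$$z_v\big(U(v)-\sigma(v)\big)=\sum_{u\prec v,\ u\text{ free}}\big(\sigma(v)-L(u)\big)_+. \tag{2}$$

If $u_1,\dots,u_k$ are the free proper ancestors of $v$, nearest first, the solution is

$$\sigma(v)=\min_{0\le i\le k}\frac{z_vU(v)+L(u_1)+\dots+L(u_i)}{z_v+i}. \tag{3}$$

### 3.2 Overall Pipeline

Starting from $\mathcal T_R$, the orchestrator repeatedly adds a node of largest $\sigma$ among the unselected children of selected nodes. It stops after $n$ additions or when no candidate remains. We denote the result by $\mathcal T_{\rm bal}$. Scores do not increase along paths (Lemma A.3), so $\mathcal T_{\rm bal}$ maximizes the total score of its free nodes.

### 3.3 Theoretical Analysis

We first analyze the plug-in rule and then turn to arbitrary orchestrators. Appendix A contains the proofs.

**Definition 3.1** *With $s=\min\{n,D\}$, let*

$$\kappa(n,D)=\max_{y,z\in\{1,\dots,s\}}\frac{yz}{y+z}\Big(2D-z-\frac{y+1}2\Big), \tag{4}$$

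$$\Psi(n,D)=\begin{cases}\big(\sqrt2\,D-\sqrt{D^2-2n}\big)^2,&n\le D^2/4,\\ 2n,&n\ge D^2/4.\end{cases}$$

*The minimax loss is*

$$\mathcal M(n,D,\varepsilon)=\sup_{\mathcal C,\mathcal T_R,q}\ \inf_\nu\ \sup_p\ \mathbb E_{\mathcal T\sim\nu}\operatorname{Reg}(\mathcal T),$$

*where $\nu$ ranges over distributions on feasible trees.*

**Theorem 3.1** *Every plug-in tree satisfies*

$$\operatorname{Reg}(\widehat{\mathcal T})\le\varepsilon\big(2n+\kappa(n,D)\big)\le\varepsilon\Big(2n+(6-4\sqrt2)\big(D-\tfrac14\big)^2\Big). \tag{5}$$

*Conversely, for fixed $n,D$ and $\varepsilon\to0$, there are instances with a unique plug-in tree and*

$$\operatorname{Reg}(\widehat{\mathcal T})\ge\varepsilon\Big(2n+\frac n{n+D}\,\kappa(n,D)\Big)-O(\varepsilon^2).$$

*The factor $n/(n+D)$ can be removed if both entries of a maximizing pair in (4) divide $n$.*

**Remark 3.1** The expression in (4) is a convex combination of $y(D-(y+1)/2)$ and $z(D-z)$. Hence $\kappa\le s(2D-s-1)/2$, so the first bound in (5) implies both (1) and its refinement in Eq. 19 of Anonymous (2027). For $n\ge D$, we have $\kappa=(6-4\sqrt2)D^2+O(D)$. Proposition A.1 also refines the structure-dependent Theorem 3.2 of that paper.

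Any further gain in the leading constants therefore requires a different rule.

**Theorem 3.2** *For all $n,D,\varepsilon$, balanced orchestration satisfies*

$$\operatorname{Reg}(\mathcal T_{\rm bal})\le\varepsilon e^{4\varepsilon D}\big(\Psi(n,D)+4D\big).$$

**Theorem 3.3** *For all $n,D,\varepsilon$,*

$$\mathcal M(n,D,\varepsilon)\ge(1-\eta)\,\varepsilon\,\Psi(n,D),\qquad \eta=6\Big(\varepsilon D+\frac{\varepsilon n}D+\frac Dn+\frac1D\Big).$$

**Corollary 3.1** *If $D\to\infty$, $n/D\to\infty$ and $\varepsilon(n+D^2)=o(D)$, then $\mathcal M(n,D,\varepsilon)=(1+o(1))\varepsilon\Psi(n,D)$, and balanced orchestration attains this value asymptotically.*

**Remark 3.2** No tree loses more than $D$ tokens, so the condition on $\varepsilon$ says that (1) is small compared with the trivial bound. Since $\Psi$ increases with $n$, we have $\Psi\le\max\{2n,D^2/2\}$. Table 1 compares the results.

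Table 1: Leading term of the loss divided by $\varepsilon$, as $\varepsilon\to0$ with $1\ll D\ll n$. Constants are rounded.

| | $n\ll D^2$ | $n=D^2/4$ | $n\ge D^2/4$ |
|---|---|---|---|
| Bound (1) | $0.5D^2$ | $D^2$ | $2n+0.5D^2$ |
| Worst case of the plug-in rule | $0.343D^2$ | $0.843D^2$ | $2n+0.343D^2$ |
| Minimax loss, attained by balancing | $0.172D^2$ | $0.5D^2$ | $2n$ |

## 4 CONCLUSION

We have found the optimal leading constants for the plug-in rule and, in the regime of Corollary 3.1, the minimax loss over all orchestrators. For vanishing error and $1\ll D\ll n\ll D^2$, balancing halves the worst-case loss. The results concern one round on a fixed candidate tree, and we make no claim about measured decoding speed. The sharp minimax constant remains open when $n=O(D)$, when $\varepsilon(n+D^2)$ is comparable to $D$, or when $n$ is of order $D^2$ and the retrieval subtree is required to be small.

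## REFERENCES

Anonymous. When to trust the past: Reliability-calibrated draft-tree orchestration for speculative decoding. Under review at ICLR, 2027.

I. Averbakh. On the complexity of a class of combinatorial optimization problems with uncertainty. *Mathematical Programming*, 90:263–272, 2001.

A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin, and A. Strehl. Conditional probability tree estimation analysis and algorithms. In *UAI*, 2009.

Z. Chen, A. May, R. Svirschevski, Y. Huang, M. Ryabinin, Z. Jia, and B. Chen. Sequoia: Scalable and robust speculative decoding. In *NeurIPS*, 2024.

A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 2006.

J. Lee and S. Eo. CAST: Cost-aware speculative trees from one-pass block drafters. arXiv:2610.00321, 2026.

R. Levi, M. Pál, R. Roundy, and D. Shmoys. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, 32:284–302, 2007.

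Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. In *ICML*, 2023.

A. Mastin, P. Jaillet, and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043, 2014.

T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.

C. Wang, Y. Liu, B. Li, and M. Tu. Frequencies rank, probabilities allocate: Calibrated draft trees for drafter-free speculative decoding. arXiv:2612.31111, 2026.

J. Wang, Y. Su, J. Li, Q. Xia, Z. Ye, X. Duan, Z. Wang, and M. Zhang. OPT-Tree: Speculative decoding with adaptive draft tree structure. *TACL*, 13:188–199, 2025.

## A PROOFS FOR THE THEORETICAL ANALYSIS

### A.1 Sensitivity and Pricing

An admissible $x$ defines a random path from the root, which follows edge $e$ with probability $x_e$ and otherwise stops. This path visits $v$ with probability $w_x(v)$. Consequently, an antichain of descendants of $u$ has total $w_x$-weight at most $w_x(u)$.

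The first lemma is contained in the gradient argument of Anonymous (2027).

**Lemma A.1** *Let $x,x'$ have entries in $[0,1]$ with $\|x-x'\|_\infty\le\delta$, and put $w_t=w_{(1-t)x+tx'}$ for $t\in[0,1]$. Then $|\dot w_t(v)|\le\delta\big(1+(d(v)-1)w_t(v)\big)$.*

*Proof.* Take $d$ independent trials with success probabilities $a_1,\dots,a_d$. Then

$$\sum_j\prod_{i\ne j}a_i=\Pr(\text{exactly one failure})+d\Pr(\text{no failure})\le1+(d-1)\prod_i a_i.$$

Apply this to the derivative of the path product. □

For a feasible $\mathcal T$, let $S=\mathcal T^\star\setminus\mathcal T$ be the missed nodes and $W=\mathcal T\setminus\mathcal T^\star$ the wasted nodes. Let $Q$ be the set of roots of the components of $S$. Each $\rho\in Q$ has its parent in $\mathcal T$, and $Q$ is an antichain. Let $h_\rho$ be the number of levels in the component of $\rho$, so that $h_\rho\le\min\{n,z_\rho\}$.

**Lemma A.2** *Give the free nodes nonnegative scores that do not increase along paths, and let $\mathcal T$ be a feasible tree of maximum total score. There is $\lambda\ge0$ such that free nodes of $\mathcal T$ have score at least $\lambda$ and nodes outside $\mathcal T$ have score at most $\lambda$. Moreover, for every $\theta\in[0,\lambda]$,*

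$$\operatorname{Reg}(\mathcal T)\le\sum_{\rho\in Q}h_\rho\big(w_p(\rho)-\theta\big)_++\sum_{u\in W}\big(\theta-w_p(u)\big)_+. \tag{6}$$

*Proof.* If $\mathcal T=\mathcal C$, take $\lambda=0$. Otherwise let $\lambda$ be the largest score outside $\mathcal T$, attained at a node $v$ whose parent is in $\mathcal T$. If a free node of $\mathcal T$ scored below $\lambda$, so would a free leaf of $\mathcal T$. That leaf is not the parent of $v$, and replacing it by $v$ would increase the total score, a contradiction.

If $\lambda>0$, then $\mathcal T$ exhausts the budget, so $|S|\le|W|$. In all cases $\theta(|S|-|W|)\le0$, whence

$$\operatorname{Reg}(\mathcal T)\le\sum_{v\in S}(w_p(v)-\theta)+\sum_{u\in W}(\theta-w_p(u)).$$

The component of $\rho$ has at least $h_\rho$ nodes, and each of its levels weighs at most $w_p(\rho)$. It therefore contributes at most $h_\rho(w_p(\rho)-\theta)$. □

### A.2 The Sharp Plug-in Bound

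Take $\mathcal T=\widehat{\mathcal T}$. For $\mu\ge0$, define

$$K(\mu)=\max\Big\{\max_{\rho\in Q}h_\rho\big(d(\rho)-1+\mu\big),\ \max_\Gamma\sum_{u\in W\cap\Gamma}\big(d(u)-1-\mu\big)_+\Big\},$$

where $\Gamma$ ranges over paths from the root and an empty maximum is zero.

**Proposition A.1** *For every $\mu\ge0$, $\operatorname{Reg}(\widehat{\mathcal T})\le\varepsilon\big(|S|+|W|+K(\mu)\big)$.*

Theorem 3.2 of Anonymous (2027) has $\max_\Gamma\sum_{v\in(S\cup W)\cap\Gamma}(d(v)-1)$ in place of $K(\mu)$. That quantity is at least $K(0)$.

*Proof.* Let $\lambda$ be given by Lemma A.2 for the scores $w_q$. We lower the price while moving from $q$ to $p$. Put $x(t)=(1-t)q+tp$, $w_t=w_{x(t)}$, $\lambda_t=\lambda e^{-\varepsilon\mu t}$ and

$$F(t)=\sum_{\rho\in Q}h_\rho\big(w_t(\rho)-\lambda_t\big)_++\sum_{u\in W}\big(\lambda_t-w_t(u)\big)_+.$$

Lemma A.2 gives $F(0)=0$ and $\operatorname{Reg}(\widehat{\mathcal T})\le F(1)$. The function $F$ is Lipschitz, and for almost every $t$ only its strictly positive terms contribute to $F'(t)$.

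If $w_t(\rho)>\lambda_t$, Lemma A.1 gives

$$\dot w_t(\rho)-\dot\lambda_t\le\varepsilon\big(1+(d(\rho)-1+\mu)w_t(\rho)\big).$$

If $w_t(u)<\lambda_t$, it gives

$$\dot\lambda_t-\dot w_t(u)\le\varepsilon\big(1+(d(u)-1-\mu)w_t(u)\big).$$

Thus, almost everywhere,

$$\frac{F'(t)}\varepsilon\le|S|+|W|+\sum_{\rho\in Q}h_\rho(d(\rho)-1+\mu)\,w_t(\rho)+\sum_{u\in W}(d(u)-1-\mu)_+\,w_t(u).$$

The last two sums are the expected charge collected by the random path of the admissible vector $x(t)$. A path meets $Q$ at most once. It cannot meet both $Q$ and $W$, because both trees are prefix-closed. Its charge is therefore at most $K(\mu)$, and integrating over $t$ proves the claim. □

**Proof of Theorem 3.1.** *Upper bound.* Choose

$$\mu=\min_{z\in\{1,\dots,s\}}\big(\kappa/z-(D-z)\big).$$

Taking $y=z$ in (4) gives $\kappa\ge z(D-z)$, so $\mu\ge0$. By construction, $z(D-z+\mu)\le\kappa$ for every $z\le s$. Since $d(\rho)-1\le D-h_\rho$ and $h_\rho\le s$, the first entry of $K(\mu)$ is at most $\kappa$.

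For the minimizing $z$ and every $y\le s$, (4) gives $\kappa/y+\kappa/z\ge2D-z-(y+1)/2$. Equivalently,

$$y\Big(D-\frac{y+1}2-\mu\Big)\le\kappa.$$

The left side bounds any path sum in $K(\mu)$ with exactly $y$ positive terms, since these terms have distinct depths at most $D$. Hence $K(\mu)\le\kappa$. Proposition A.1 and $|S|+|W|\le2n$ give the first inequality of (5).

For the second, put $H=yz/(y+z)$ and $c=(1+1/\sqrt2)^2$. By Cauchy–Schwarz, $z+y/2\ge cH$. The expression in (4) is thus at most

$$H\big(2D-\tfrac12-cH\big)\le\frac{(D-1/4)^2}{c}=(6-4\sqrt2)\big(D-\tfrac14\big)^2.$$

For $n\ge D$, the choice $y=\lceil(2\sqrt2-2)D\rceil$, $z=\lceil(2-\sqrt2)D\rceil$ attains this up to $O(D)$.

*Lower bound.* Let $(y,z)$ maximize (4). Attach $m$ disjoint paths of length $D$ to the root, of which $\lceil n/y\rceil$ are *decoys* and the other $\lceil n/z\rceil$ are *good*. On the decoys, declare terminal segments of length at most $y$ free, with $n$ nodes in total. On the good paths, do the same with segments of length at most $z$. All other nodes form $\mathcal T_R$.

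Put $\theta=(1/m-\varepsilon)(1-\varepsilon)^{D-z}$ and assign probabilities as follows.

- On a good path, $q$ is $1/m-\varepsilon$ on the first edge, $1-\varepsilon$ on the next $D-z$ edges, and $1$ afterwards. The value of $p$ is $1/m$ on the first edge and $1$ afterwards.
- On a decoy, $q$ is $\theta+\varepsilon^2$ on the first edge and $1$ afterwards, and $p=q-\varepsilon$ on every edge.

Both vectors are admissible for small $\varepsilon$. Free good nodes have $w_q=\theta$ and free decoy nodes have $w_q=\theta+\varepsilon^2$. The unique plug-in tree therefore takes the $n$ free decoy nodes.

Every good node has $w_p=1/m$, whereas a decoy node at depth $d$ has

$$w_p=\frac1m-\varepsilon\Big(2+\frac{D-z+d-1}m\Big)+O(\varepsilon^2).$$

The mean of $d-1$ over the free decoy nodes is at least $D-(y+1)/2$. Hence

$$\operatorname{Reg}(\widehat{\mathcal T})\ge\varepsilon\Big(2n+\frac nm\Big(2D-z-\frac{y+1}2\Big)\Big)-O(\varepsilon^2).$$

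If $y$ and $z$ divide $n$, then $n/m=H$. In general $m\le n/H+2$ and $2H\le D$, so $n/m\ge Hn/(n+D)$. □

### A.3 The Balanced Bound

**Lemma A.3** *Equation (2) has the unique solution (3). It satisfies $L(v)\le\sigma(v)\le U(v)$ and does not increase along paths.*

*Proof.* The function

$$g_v(a)=z_v(U(v)-a)-\sum_{u\prec v,\ u\text{ free}}(a-L(u))_+$$

is continuous and strictly decreasing. Ancestors have $L(u)\ge L(v)$, so $g_v(L(v))\ge0\ge g_v(U(v))$. Since $L(u_1)\le L(u_2)\le\cdots$, the sum equals $\max_{0\le i\le k}\sum_{j\le i}(a-L(u_j))$, which gives (3). If $v'$ is a child of $v$, then $g_v(a)\ge g_{v'}(a)$ for $a\le U(v')$. Taking $a=\sigma(v')$ shows $\sigma(v)\ge\sigma(v')$. □

We will use the variational formula

$$\Psi(n,D)=\max_{0\le\pi\le1}f(\pi),\qquad f(\pi)=(1-\pi)\Big(2n+\frac{\pi D^2}{2-\pi}\Big). \tag{7}$$

To verify it, put $a=2-\pi\in[1,2]$. Then $f=3D^2-2n-(D^2-2n)a-2D^2/a$ is concave in $a$. Its maximizer is $a=2$ if $n\ge D^2/4$, and $a=\sqrt2D/\sqrt{D^2-2n}$ otherwise. Substitution gives (7). In particular, $\Psi\ge2n$ and $\Psi\ge(3-2\sqrt2)D^2\ge D^2/6$.

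The next lemma reduces branches of different shapes to the single parameter in (7).

**Lemma A.4** *Let $\beta,j\ge0$, and let $y_i,z_i>0$ for $1\le i\le k$. Suppose that $j+\sum_i y_i\le n$, $\beta j\le1$ and $\beta k\le1$. With $H_i=y_iz_i/(y_i+z_i)$,*

$$X:=2j+\sum_{i=1}^kH_i\big(2+\beta(2D-2z_i-y_i)\big)\le\Psi(n,D)+2D.$$

*Proof.* If $k=0$ or $\beta=0$, then $X\le2n$. Otherwise put $A=\sum_iH_i$, and let $\langle\cdot\rangle$ be the average with weights $H_i/A$. Define

$$y=\langle\sqrt{y_i}\rangle^2,\quad z=\langle z_i\rangle,\quad \pi=\frac y{y+z},\quad N=\frac A{1-\pi},\quad t=\beta N.$$

Cauchy–Schwarz and Jensen's inequality give $\langle y_i\rangle\ge y$ and

$$\sum_i y_i=A\Big\langle1+\frac{y_i}{z_i}\Big\rangle\ge A\Big(1+\frac yz\Big)=N,\qquad k=A\Big\langle\frac1{y_i}+\frac1{z_i}\Big\rangle\ge A\Big(\frac1y+\frac1z\Big)=\frac Ny.$$

Thus $j+N\le n$ and $t\le y$. Put $\ell=t/\pi\le y+z$. Since $2z+y=(2-\pi)(y+z)\ge(2-\pi)\ell$,

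$$X\le2j+2(1-\pi)N+(1-\pi)G(\pi),\qquad G(a):=a\ell\big(2D-(2-a)\ell\big).$$

Let $\pi'=\pi t/(1+t)$. From $\beta j\le1$ we get $N/(j+N)\ge t/(1+t)$, so

$$2j+2(1-\pi)N\le2(j+N)(1-\pi')\le2n(1-\pi').$$

On $[0,1]$ we have $G'\le2D\ell$, and $(\pi-\pi')\ell=t/(1+t)\le1$. Therefore

$$G(\pi)\le G(\pi')+2D\le\frac{\pi'D^2}{2-\pi'}+2D,$$

where the last step maximizes over $\ell$. As $1-\pi\le1-\pi'$, we conclude that $X\le f(\pi')+2D$. □

**Proof of Theorem 3.2.** Apply Lemma A.2 to $\mathcal T=\mathcal T_{\rm bal}$ and the scores $\sigma$, with $\theta=\lambda$. Define

$$Q^+=\{\rho\in Q:w_p(\rho)>\lambda\},\qquad W^-=\{u\in W:w_p(u)<\lambda\},$$

$$Z=\{u\in\mathcal T\setminus\mathcal T_R:L(u)<\lambda\}.$$

Then $W^-\subseteq Z$, every $u\in Z$ has $L(u)<\lambda\le U(u)$, and

$$\operatorname{Reg}(\mathcal T)\le\sum_{\rho\in Q^+}z_\rho(w_p(\rho)-\lambda)+\sum_{u\in W^-}(\lambda-L(u)). \tag{8}$$

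Write $\omega(u)=U(u)-L(u)$ and $\omega(P)=\sum_{u\in P}\omega(u)$. We charge both sums to disjoint subsets of $Z$.

*Step 1: missed branches.* For $\rho\in Q^+$, let $Z_\rho$ be its set of ancestors in $Z$. All proper ancestors of $\rho$ lie in $\mathcal T$, and $\sigma(\rho)\le\lambda$ means $g_\rho(\lambda)\le0$. Hence

$$0<z_\rho(w_p(\rho)-\lambda)\le\sum_{u\in Z_\rho}(\lambda-L(u)).$$

In particular, if $Z$ is empty then both sums in (8) are empty. We may thus assume $Z\ne\emptyset$.

Add $|Z_\rho|(w_p(\rho)-\lambda)$ to both sides and put $\alpha_\rho=z_\rho/(|Z_\rho|+z_\rho)$. This gives

$$z_\rho(w_p(\rho)-\lambda)\le\alpha_\rho\sum_{u\in Z_\rho}\big(w_p(\rho)-L(u)\big).$$

Assign each $u\in\bigcup_\rho Z_\rho$ to a descendant in $Q^+$ with the largest $\alpha_\rho$. Let $P_\rho\subseteq Z_\rho$ be the set assigned to $\rho$. For a fixed $u$, the terms $w_p(\rho)-L(u)$ over its descendants in $Q^+$ are positive. Their sum is at most $w_p(u)-L(u)\le\omega(u)$, because these descendants form a nonempty antichain. Exchanging the order of summation yields

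$$\sum_{\rho\in Q^+}z_\rho(w_p(\rho)-\lambda)\le\sum_{\rho\in Q^+}\alpha_\rho\,\omega(P_\rho)\le\sum_{\rho\in Q^+}\frac{z_\rho}{|P_\rho|+z_\rho}\,\omega(P_\rho). \tag{9}$$

*Step 2: wasted branches.* Let $V$ consist of the nodes of $W^-$ with no proper descendant in $W^-$. Assign every other node of $W^-$ to one of its descendants in $V$, and let $P_v$ be the set assigned to $v$. Put $A_v=\sum_{u\in P_v}(\lambda-L(u))$.

We have $\sigma(v)\ge\lambda$, and $U(u)\ge U(v)$ for $u\in P_v$. These give, respectively,

$$A_v\le z_v(U(v)-\lambda),\qquad A_v+|P_v|(U(v)-\lambda)\le\omega(P_v).$$

Eliminating $U(v)-\lambda$ and using $\lambda-L(v)\le\omega(v)$, we obtain

$$\sum_{u\in W^-}(\lambda-L(u))\le\sum_{v\in V}\Big(\omega(v)+\frac{z_v}{|P_v|+z_v}\,\omega(P_v)\Big). \tag{10}$$

*Step 3: budget and probability mass.* Put $I=Q^+\cup V$, $j=|V|$, $y_v=|P_v|$ and $\beta=\min_{u\in Z}L(u)$. Nodes assigned in Step 1 have $w_p>\lambda$, whereas nodes of $W^-$ have $w_p<\lambda$. Thus $V$ and the sets $P_v$, $v\in I$, are pairwise disjoint subsets of $Z$, and $j+\sum_{v\in I}y_v\le n$.

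The set $I$ is an antichain. Indeed, $Q^+$ and $V$ are antichains. A node of $Q^+$ lies outside $\mathcal T$, so it has no descendant in $V$. A node of $V$ has smaller $w_p$ than any node of $Q^+$, so it has no descendant there. Every node of $I$ has $w_p\ge\beta$, and therefore $\beta|I|\le1$.

*Step 4: interval widths.* Apply Lemma A.1 with $\delta=2\varepsilon$ to the segment from the lower to the upper edge values. For every nonroot $u$, integration gives

$$\omega(u)\le2\varepsilon\big(1+(d(u)-1)U(u)\big),\qquad 1+DU(u)\le e^{2\varepsilon D}\big(1+DL(u)\big).$$

Let $u_0\in Z$ attain $\beta$. For $u\in Z$ we have $L(u)<\lambda\le U(u_0)$. Two applications of the second inequality give $1+DU(u)\le e^{4\varepsilon D}(1+D\beta)$. Average this with $1\le e^{4\varepsilon D}$, using weights $(d(u)-1)/D$ and $1-(d(u)-1)/D$. With $\varepsilon'=\varepsilon e^{4\varepsilon D}$, it follows that

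$$\omega(u)\le2\varepsilon'\big(1+(d(u)-1)\beta\big)\qquad(u\in Z). \tag{11}$$

*Step 5: summation.* The nodes of $P_v$ have distinct depths at most $D-z_v$, so their mean value of $d-1$ is at most $D-z_v-y_v/2$. Combining (8)–(11) with $\beta j\le1$ gives

$$\frac{\operatorname{Reg}(\mathcal T)}{\varepsilon'}\le2D+2j+\sum_{v\in I,\ y_v>0}\frac{y_vz_v}{y_v+z_v}\big(2+\beta(2D-2z_v-y_v)\big).$$

By Step 3, Lemma A.4 applies and bounds the right side by $\Psi(n,D)+4D$. □

### A.4 The Minimax Lower Bound

**Proof of Theorem 3.3.** We may assume $\eta<1$. Let $\pi^\star$ maximize (7), and put

$$\pi_0=4\varepsilon(1+n/D),\qquad \pi=\max\{\pi^\star,\pi_0\}\in(0,1).$$

The second factor of $f$ is increasing, so $f(\pi)\ge(1-\pi_0)\Psi$. Define

$$\ell=\Big\lceil\frac D{2-\pi}\Big\rceil,\quad x=D-\ell,\quad b=\Big\lceil\frac n\ell\Big\rceil,\quad m=\Big\lceil\frac b\pi\Big\rceil,\quad y=\frac nm,\quad \tau=\frac n{n+2D}.$$

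Then $D/2\le\ell\le D$ and $n/(\pi\ell)\le m\le(n+2\ell)/(\pi\ell)$. It follows that

$$b/m\le\pi,\qquad 2\varepsilon m\le1,\qquad \tau\pi\ell\le y\le\pi\ell. \tag{12}$$

Attach $m$ disjoint paths of length $D$ to the root, and let $\mathcal T_R$ contain the nodes of depth at most $x$. On each path, let $q$ be $1/m-\varepsilon$ on the first edge and $1-\varepsilon$ afterwards. Choose a uniformly random set of $b$ *good* paths. Put $p=q+\varepsilon$ on good paths and $p=q-\varepsilon$ on the others. By (12), all these vectors are admissible.

The good paths contain $b\ell\ge n$ free nodes, each of the largest possible weight $1/m$. On any other path, the node at depth $d$ falls short of $1/m$ by

$$\gamma_d=2\varepsilon(1-2\varepsilon)^{d-1}+\frac{1-(1-2\varepsilon)^{d-1}}m\ge2\varepsilon(1-2\varepsilon D)\Big(1+\frac{d-1}m\Big).$$

Fix a feasible tree with $y_i$ free nodes on path $i$. Adding nodes cannot increase its loss, so assume $\sum_i y_i=n$. Its expected loss over the choice of good paths is

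$$\Big(1-\frac bm\Big)\sum_{i=1}^m\sum_{k=1}^{y_i}\gamma_{x+k}\ \ge\ \varepsilon(1-2\varepsilon D)(1-\pi)\big(2n+y(2x+y-1)\big), \tag{13}$$

where we used $\sum_i y_i^2\ge my^2$. By averaging, (13) also bounds the expected loss of every distribution $\nu$ on feasible trees. For each $\nu$, some choice of good paths therefore causes at least this expected loss.

It remains to estimate the right side. By (12),

$$y(2x+y)\ge\tau^2\pi\ell\big(2D-(2-\pi)\ell\big)=\tau^2\pi\Big[\frac{D^2}{2-\pi}-(2-\pi)\Big(\ell-\frac D{2-\pi}\Big)^2\Big]\ge\frac{\tau^2\pi D^2}{2-\pi}-2\pi.$$

Together with $y\le\pi D$, this gives

$$(1-\pi)\big(2n+y(2x+y-1)\big)\ge\tau^2f(\pi)-\pi(1-\pi)(D+2)\ge\tau^2f(\pi)-D.$$

Finally, $\tau^2\ge1-4D/n$ and $D\le6\Psi/D$. Thus (13) is at least

$$\varepsilon\Psi\Big(1-2\varepsilon D-\pi_0-\frac{4D}n-\frac6D\Big)\ge(1-\eta)\varepsilon\Psi.\qquad□$$

**Proof of Corollary 3.1.** The assumptions give $\eta\to0$, $e^{4\varepsilon D}\to1$ and $4D/\Psi\le24/D\to0$. Apply Theorems 3.2 and 3.3. □

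### A.5 Scope of the Lower Bounds

The upper bounds hold for every retrieval subtree. The two lower-bound constructions may use a large one, which the model of (1) permits. The depth constants $6-4\sqrt2$ and $3-2\sqrt2$ do not depend on this freedom.

To see this, take $1\ll D\ll n\ll D^2$. Both constructions then have $m=O(n/D)$, so $|\mathcal T_R|=O(n)$. Make the nonroot retrieval nodes free and enlarge the budget by their number. The new budget is still $o(D^2)$, and the comparison trees remain feasible.

In Section A.2, the former retrieval nodes have $w_q\ge\theta$, so the same tree remains a plug-in tree. In Section A.4, the expected weight of a node depends only on its depth and does not increase with it. Some tree of maximum expected value therefore contains all the former retrieval nodes, and (13) still applies. Both constants are thus optimal even when $\mathcal T_R=\{r\}$.
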